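\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{A Hutchinson-Type Estimator Is Optimal for\\ Every Linear Function of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Phi:\R^{n\times n}\to\R^q$ be any linear map, such as the diagonal, the trace, or a partial trace. We determine the smallest $\epsilon$ for which $m$ matrix-vector products with an unknown matrix $A$ yield an estimate $y$ with
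\[
\|y-\Phi(A)\|_2\le \epsilon\|A\|_F .
\]
The characterization holds for each $\Phi$ individually and loses only absolute constant factors in $\epsilon$ and $m$. At constant failure probability, a non-adaptive variant of Hutchinson's estimator matches every adaptive algorithm. We also determine the dependence on the failure probability $\delta$, for all $m\gtrsim\log(1/\delta)\log\log(1/\delta)$. It is an additive term, governed by the hardest single direction of $\Phi$.
\end{abstract}

\section{Introduction}

We characterize how accurately a linear function of a matrix $A\in\R^{n\times n}$ can be estimated from a given number of matrix-vector products. Every such function has the form
\[
\Phi(A)=\big(\ip{B_1}{A},\dots,\ip{B_q}{A}\big),\qquad \ip{B_i}{A}=\tr(B_i^TA),
\]
for a known tuple of matrices $B=(B_1,\dots,B_q)$. A \emph{query} returns $Ax$ or $A^Tx$ for a chosen vector $x$.

\begin{definition}[Optimal Error]
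Let $\opt_{m,\delta}(\Phi)$ be the infimum of all $\epsilon$ for which some randomized, possibly adaptive algorithm makes at most $m$ queries and, for every $A$, returns $y$ with $\|y-\Phi(A)\|_2\le\epsilon\|A\|_F$ with probability at least $1-\delta$. Write $\opt_m=\opt_{m,1/3}$.
\end{definition}

The standard method is to average $\Phi(Agg^T)$ over random sign vectors $g$. This gives Hutchinson's trace estimator \cite{Hut90} and the diagonal estimator of \cite{BKS07}; see \cite{EKN26} for a survey. For the diagonal, Dharangutte and Musco \cite{DM23} removed a $\log n$ factor from the analysis of \cite{BN22}. They proved that $m$ queries give error $O(\sqrt{\log(2/\delta)/m})\,\|\bar A\|_F$, where $\bar A$ is the off-diagonal part of $A$, and asked whether any other algorithm can do better.

The same question can be asked for every $\Phi$, and the plain estimator is not always the answer. If $\Phi(A)$ is the first row of $A$, its error can be of order $\sqrt{n/m}\,\|A\|_F$, although one query to $A^T$ gives the exact value. There are three simple remedies. One can read a few directions of $A$ exactly, probe part of $\Phi$ through $A^T$, and drop a part of $\Phi$ that is always small. We prove that no further idea is ever needed. To state the result, define
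\[
\|B\|_{\op}=\max_{\|A\|_F=1}\Big(\sum_i\ip{B_i}{A}^2\Big)^{1/2},\quad
\|B\|_{\row}=\Big\|\sum_iB_iB_i^T\Big\|_2^{1/2},\quad
\|B\|_{\col}=\Big\|\sum_iB_i^TB_i\Big\|_2^{1/2}.
\]

\begin{definition}[Split Hutchinson Estimator]\label{def:plan}
A \emph{plan of size $m$} consists of orthogonal projections $P,Q$ of rank at most $m$ and tuples $D,R,C$ with
\[
(I-P)B_i(I-Q)=D_i+R_i+C_i\qquad\text{for all }i.
\]
Its \emph{cost} is $\max\{\|D\|_{\op},\ \|R\|_{\row}/\sqrt m,\ \|C\|_{\col}/\sqrt m\}$. Let $H_m(\Phi)$ be the least cost of a plan of size $m$. For independent Rademacher vectors $g^1,\dots,g^m$, the estimator of the plan is the vector $y$ with
\[
y_i=\ip{B_i}{PA+AQ-PAQ}+\frac1m\sum_{j=1}^m\Big[(R_ig^j)^TAg^j+(C_i^Tg^j)^TA^Tg^j\Big].
\]
\end{definition}

The estimator is linear in $A$ and makes at most $4m$ non-adaptive queries. For $B_i=R_i=e_ie_i^T$, with all other parts zero, it is Hutchinson's diagonal estimator.

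\begin{theorem}[Main Theorem]\label{thm:main}
For every linear map $\Phi$ and every $m\ge1$, the estimator of a least-cost plan of size $m$ satisfies $\E\|y-\Phi(A)\|_2^2\le 9H_m(\Phi)^2\|A\|_F^2$ for all $A$. Conversely,
\[
\opt_m(\Phi)\ \ge\ \frac1{48}\,H_{8m}(\Phi).
\]
\end{theorem}

Thus, if any algorithm achieves error $\epsilon\|A\|_F$ with $m$ adaptive queries, then a split Hutchinson estimator achieves root mean square error $144\epsilon\|A\|_F$ with $32m$ non-adaptive queries. Neither constant depends on $n$, $q$ or $\Phi$. The proof is constructive: a sequence of polynomially many convex programs produces either a good plan or a hard input distribution (Corollary~\ref{cor:construct}).

Earlier lower bounds concern particular maps. The trace is treated in \cite{MMMW21,WZZ22}. Amsel et al.\ \cite{ACD26} give tight constant-probability bounds for sparsity patterns with $\Theta(s)$ entries in each row and column, which include the diagonal. Musco and Ramesh \cite{MR26} give nearly instance optimal bounds for general sparsity patterns. Approximation from general linear families is studied in \cite{AAC25}, with bounds in terms of the family's dimension. These last three papers measure error against the distance from $A$ to the family, which is at most $\|A\|_F$. To our knowledge, no characterization for arbitrary linear maps has appeared before.

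We also find the optimal dependence on $\delta$. For a vector $w$, let $B_w=\sum_iw_iB_i$, and set
\[
W_m(\Phi)=\max_{w\in\R^q,\ \|w\|_2=1}\sigma_{m+1}(B_w),
\]
where $\sigma_j$ denotes the $j$th largest singular value, taken to be zero for $j>n$.

\begin{theorem}\label{thm:highprob}
There is an absolute constant $c$ such that, for every linear map $\Phi$, every $\delta\in(0,1/3]$, and every $m\ge t\log(2t)$, where $t=\log(2/\delta)$,
\[
\opt_{cm,\delta}(\Phi)\le c\Big(H_m(\Phi)+\sqrt{\tfrac tm}\,W_m(\Phi)\Big),\qquad
\opt_{m,\delta}(\Phi)\ge \frac1c\Big(H_{8m}(\Phi)+\sqrt{\tfrac tm}\,W_{8m}(\Phi)\Big).
\]
\end{theorem}

In this range, Theorem~\ref{thm:highprob} answers the question of \cite{DM23} for all linear maps at once. For example, the factor $\sqrt{\log(2/\delta)}$ is necessary for the trace and can be avoided for the diagonal (Section~\ref{sec:general}). The two-term form parallels sub-Gaussian mean estimation \cite{LM19}. We note two limitations. The range $m<t\log(2t)$ is not covered, and the algorithm behind Theorem~\ref{thm:highprob} runs an exponential-time search between its queries.

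Several ingredients come from other areas. Sums of row and column norms appear in the noncommutative Khintchine inequality \cite{LP91}. The use of Gaussian inputs to neutralize adaptivity is classical in information-based complexity \cite{TWW88,Nov92}. Our construction of the hard input is modeled on operator scaling \cite{Gur04}, especially its use for finding shrunk subspaces \cite{FSG23}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite (PSD) order. A \emph{contraction} is a matrix of spectral norm at most $1$. Operations on tuples act on each matrix, so $UBV=(UB_iV)_i$. We set $\ip{B}{B'}=\sum_i\ip{B_i}{B_i'}$ and $\|B\|_F^2=\ip BB$. The letters $c,c',c_0,c_1$ denote absolute constants.

\medskip
\noindent\textbf{Tuple Norms.} Each of the norms $\|\cdot\|_{\op}$, $\|\cdot\|_{\row}$ and $\|\cdot\|_{\col}$ satisfies
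\begin{equation}\label{eq:ideal}
\|UBV\|\le\|U\|_2\,\|B\|\,\|V\|_2 .
\end{equation}
If $P$ and $Q$ are orthogonal projections of ranks $a$ and $b$, then
\begin{equation}\label{eq:blocks}
\|PB\|_F^2\le a\|B\|_{\row}^2,\qquad \|BQ\|_F^2\le b\|B\|_{\col}^2,\qquad \|PBQ\|_F^2\le ab\|B\|_{\op}^2 .
\end{equation}
The first bound follows from $\|PB\|_F^2=\tr(P\sum_iB_iB_i^T)$, and the second is analogous. For the third, write $\|PBQ\|_F^2=\sum_{j,k}\sum_i\ip{B_i}{u_jv_k^T}^2$ for orthonormal bases $(u_j)$ and $(v_k)$ of the two ranges.

\medskip
\noindent\textbf{Trace Estimation.} For a Rademacher vector $g$, the variable $g^TMg$ has mean $\tr M$ and variance at most $2\|M\|_F^2$. This gives the upper bound in Theorem~\ref{thm:main}.

\begin{lemma}[Bias and Variance of the Split Estimator]\label{lem:upper}
Take a plan of size $m$ and cost $H$, and let $y$ be its estimator with the average taken over $k$ random vectors. Then
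\[
\|\E y-\Phi(A)\|_2\le H\|A\|_F\qquad\text{and}\qquad \E\|y-\E y\|_2^2\le \frac{8m}{k}H^2\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Each random summand of $y_i$ equals $g^TM_ig$, where $M_i=R_i^TA+C_iA^T$. Since $\tr M_i=\ip{R_i+C_i}{A}$, we have $\Phi(A)_i-\E y_i=\ip{D_i}{A}$, which gives the first bound. Next,
\[
\sum_i\|R_i^TA\|_F^2=\tr\Big(A^T\sum_iR_iR_i^TA\Big)\le mH^2\|A\|_F^2 ,
\]
and the same bound holds for $\sum_i\|C_iA^T\|_F^2$. So $\sum_i\|M_i\|_F^2\le4mH^2\|A\|_F^2$, which gives the second.
\end{proof}

\subsection{Relation Between Adaptive Algorithms and Linear Estimators}\label{sec:relation}

For subspaces $\cX,\cY\subseteq\R^n$, let $T(\cX,\cY)$ be the span of the matrices $ux^T$ and $yu^T$ with $x\in\cX$, $y\in\cY$ and $u\in\R^n$. Querying $A$ on $\cX$ and $A^T$ on $\cY$ reveals exactly the values $\ip FA$ for $F\in T(\cX,\cY)$. For a centered Gaussian matrix $A$ with arbitrary covariance, define
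\[
\mathcal V_m(B,A)=\inf\Big\{\sum_i\E\ip{B_i-F_i}{A}^2\ :\ F_1,\dots,F_q\in T(\cX,\cY),\ \ \dim\cX+\dim\cY\le m\Big\}.
\]

Run a deterministic adaptive algorithm on this $A$. Given the earlier answers, each query is a fixed linear measurement. By induction, the conditional law of $A$ given all answers is the same as if the realized queries had been fixed in advance. In particular, it is Gaussian. The conditional variance of $\ip MA$ is the least squares residual
\begin{equation}\label{eq:postvar}
\min_{F\in T(\cX,\cY)}\E\ip{M-F}{A}^2 ,
\end{equation}
where the realized query spans $\cX,\cY$ are held fixed in the expectation.

\begin{lemma}\label{lem:gauss}
For every nonzero centered Gaussian matrix $A$, we have $\opt_m(\Phi)\ge\frac18\sqrt{\mathcal V_m(B,A)/\E\|A\|_F^2}$.
\end{lemma}

\begin{proof}
Write $\mathcal V=\mathcal V_m(B,A)$ and $a^2=\E\|A\|_F^2$, and assume $\mathcal V>0$. Take an algorithm with error $\epsilon$, and condition on its random seed and on the answers. The error $\xi=y-\Phi(A)$ is then Gaussian. By \eqref{eq:postvar}, the eigenvalues $\lambda_j$ of its covariance sum to at least $\mathcal V$. Whatever its mean is, for $r>0$,
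\[
\Pr[\|\xi\|_2\le r]\le\sqrt e\;\E e^{-\|\xi\|_2^2/(2r^2)}\le\sqrt e\prod_j(1+\lambda_j/r^2)^{-1/2}\le\frac{\sqrt e\,r}{\sqrt{\mathcal V}} .
\]
Markov's inequality gives $\Pr[\|A\|_F>2a]\le1/4$. Taking $r=2a\epsilon$, we obtain $2/3\le1/4+2\sqrt e\,a\epsilon/\sqrt{\mathcal V}$. The claim follows because $5/(24\sqrt e)>1/8$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

By Lemma~\ref{lem:gauss}, it remains to turn the absence of a cheap plan into a hard Gaussian input. For the trace or the diagonal, a random block of side $O(m)$ suffices, but a general $\Phi$ has no distinguished block or basis. Convex duality does not apply directly either, because of the rank constraints on $P$ and $Q$.

We replace $I-P$ and $I-Q$ by invertible contractions $U$ and $V$, and we charge for their log-determinants. At an approximate stationary point, a single number $s$ plays two roles. If $s$ is small, then $U$ and $V$ shrink few directions and can be rounded to a plan. If $s$ is large, then the multipliers define the covariance of a hard input.

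\subsection{Two-Sided Scaling}

\begin{lemma}\label{lem:scaling}
Let $1\le m\le n$. For every tuple $B$ there are invertible contractions $U,V$, a decomposition $\tilde B:=UBV=D+R+C$, a tuple $Z$, PSD matrices $\rho,\sigma$, and a PSD operator $\omega$ on $\R^{n\times n}$ with the following properties. Put
\[
\alpha=\sum_iZ_i\tilde B_i^T,\qquad \beta=\sum_i\tilde B_i^TZ_i,\qquad s=\ip Z{\tilde B}=\tr\alpha=\tr\beta .
\]
\begin{enumerate}
\item[(a)] $\|D\|_{\op}^2\le2$, $\|R\|_{\row}^2\le 2m$ and $\|C\|_{\col}^2\le2m$.
\item[(b)] $Z_i=\omega(D_i)=\frac1m\rho R_i=\frac1mC_i\sigma$ for all $i$.
\item[(c)] $\alpha$ and $\beta$ are symmetric, and
\[
\alpha\succeq\rho+\frac1m\sum_iC_i\sigma C_i^T,\qquad \beta\succeq\sigma+\frac1m\sum_iR_i^T\rho R_i,\qquad s\ge\ip{\omega(D)}{D}\ge\tr\omega .
\]
\item[(d)] $\alpha\preceq1.02\,I$ and $\beta\preceq1.02\,I$.
\item[(e)] Each of $U$ and $V$ has at most $s/0.98$ singular values below $0.98$.
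\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=(4+\|B\|_{\op})^{-1/2}$ and $K=4n\log(1/\theta)$, so that $K\ge1$. Let $\phi(x)=K(x-1)_+^2$. For symmetric $S$, the quantity $\tr\phi(S)$ is $K$ times the squared Frobenius distance from $S$ to the convex set $\{X\preceq I\}$. It is therefore differentiable with gradient $\phi'(S)=2K(S-I)_+$, and
\begin{equation}\label{eq:smooth}
\tr\phi(S+E)\le\tr\phi(S)+\ip{\phi'(S)}{E}+K\|E\|_F^2 .
\end{equation}
To tuples $D,R,C$ we associate an operator $S_D$ on $\R^{n\times n}$ and two matrices:
\[
S_D(X)=\sum_i\ip{D_i}{X}D_i,\qquad S_R=\frac1m\sum_iR_iR_i^T,\qquad S_C=\frac1m\sum_iC_i^TC_i .
\]
All three are PSD, and their norms are $\|D\|_{\op}^2$, $\|R\|_{\row}^2/m$ and $\|C\|_{\col}^2/m$. For invertible contractions $U,V$, define
\begin{equation}\label{eq:potential}
\Psi(U,V)=\min_{D+R+C=UBV}\big[\tr\phi(S_D)+\tr\phi(S_R)+\tr\phi(S_C)\big]-\log\det(U^TU)-\log\det(V^TV).
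\end{equation}
The bracket is convex and coercive in $(D,R,C)$, so the minimum is attained. Every term of $\Psi$ is nonnegative. Taking $R=C=0$ shows that $\Psi(\theta I,\theta I)=K$.

\medskip
\noindent\emph{Properties (a)--(c) hold whenever $\Psi(U,V)\le K$.} Let $(D,R,C)$ attain the minimum. Each of the three traces is at most $K$, so $S_D,S_R,S_C$ have norm at most $2$. This is (a).

Set $\omega=\phi'(S_D)$, $\rho=\phi'(S_R)$ and $\sigma=\phi'(S_C)$. The gradients of the three traces with respect to $D_i$, $R_i$ and $C_i$ are $2\omega(D_i)$, $\frac2m\rho R_i$ and $\frac2mC_i\sigma$. They agree at the constrained minimum. Calling their common value $2Z_i$ gives (b).

By (b),
\[
\alpha=\sum_i\omega(D_i)D_i^T+\rho S_R+\frac1m\sum_iC_i\sigma C_i^T .
\]
Let $S_D$ have eigenvalues $\lambda_j$ and orthonormal eigenmatrices $X_j$. Expanding each $D_i$ in this basis shows that the first sum equals $\sum_j\lambda_j\phi'(\lambda_j)X_jX_j^T$, which is PSD. Since $\phi'$ vanishes on $[0,1]$, we have $x\phi'(x)\ge\phi'(x)$ for all $x\ge0$. Hence $\rho S_R$ is symmetric and $\rho S_R\succeq\rho$. This proves the claim about $\alpha$, and the claim about $\beta$ follows in the same way. Taking the trace of the first sum gives
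\[
s\ge\ip{\omega(D)}{D}=\sum_j\lambda_j\phi'(\lambda_j)\ge\tr\omega .
\]

\noindent\emph{Obtaining (d) and (e).} Start from $U=V=\theta I$, and let $h=1/(25000Kn^2)$. Apply the following moves while any is available, recomputing the minimizer after each one.
\begin{itemize}
\item If a unit vector $x$ has $x^T\alpha x>1.02$, replace $U$ by $(I-hxx^T)U$.
\item Take a singular value decomposition of $U$. If one of its left singular vectors $x$ has singular value below $0.98$ and $x^T\alpha x<0.98$, replace $U$ by $(I+hxx^T)U$.
\item Make the corresponding moves for $V$, using $\beta$, right singular vectors, and multiplication on the right.
\end{itemize}
The matrices $U$ and $V$ remain invertible contractions, because $0.98(1+h)<1$.

Suppose that $\Psi\le K$, and consider a move on $U$. It changes $\tilde B$ by $\Delta=\pm hxx^T\tilde B$. By (a), \eqref{eq:blocks} and $m\le n$, we have $\|\tilde B\|_F\le5n$, so $\|\Delta\|_F\le5nh\le1$. To bound the new minimum, add $\Delta$ to $D$. This changes $S_D$ by at most $2\|D\|_{\op}\|\Delta\|_F+\|\Delta\|_F^2\le4\|\Delta\|_F$ in Frobenius norm. Since $\omega\preceq2KI$, inequality \eqref{eq:smooth} gives
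\[
\tr\phi(S_{D+\Delta})-\tr\phi(S_D)\le2\ip Z\Delta+18K\|\Delta\|_F^2\le\pm2h\,x^T\alpha x+450Kn^2h^2 .
\]
The determinant term changes by $-2\log(1\pm h)\le\mp2h+2h^2$. So $\Psi$ changes by at most
\[
\pm2h(x^T\alpha x-1)+452Kn^2h^2\le-0.04h+0.02h=-0.02h .
\]
Moves on $V$ obey the same bound. Thus $\Psi\le K$ throughout, and the process stops after at most $50K/h$ moves.

When it stops, (d) holds. Also, each of the orthonormal left singular vectors of $U$ with singular value below $0.98$ has $x^T\alpha x\ge0.98$. As $\alpha$ is PSD with trace $s$, there are at most $s/0.98$ of them. The same argument applies to $V$, which proves (e).
\end{proof}

\subsection{Variance Bound}

\begin{lemma}\label{lem:variance}
In the setting of Lemma~\ref{lem:scaling}, suppose that $s>6m$. Let $G,G'$ be independent matrices with i.i.d.\ standard Gaussian entries, and let
\[
A=\frac1s\,\alpha^{1/2}G\beta^{1/2}+\frac1{\sqrt s}\,\omega^{1/2}(G').
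\]
Then $1\le\E\|A\|_F^2\le2$ and $\mathcal V_m(\tilde B,A)\ge1/8$.
\end{lemma}

\begin{proof}
We have $\E\|A\|_F^2=1+\tr(\omega)/s$, which lies in $[1,2]$ by (c). Fix $\cX,\cY$ with $\dim\cX+\dim\cY\le m$ and a tuple $F$ of matrices in $T(\cX,\cY)$. Let $E=\tilde B-F$. For any tuple $X$, write $X^\circ=\alpha^{1/2}X\beta^{1/2}$. Then
\[
\sum_i\E\ip{E_i}{A}^2=v_1+v_2,\qquad\text{where}\quad v_1=\frac{\|E^\circ\|_F^2}{s^2},\quad v_2=\frac{\ip{\omega(E)}{E}}{s}.
\]
We must show that $v_1+v_2\ge1/8$.

Let $N_i=\alpha^{-1/2}Z_i\beta^{-1/2}$, where inverses are pseudoinverses. By (b) and (c), the columns of $Z_i$ lie in the range of $\rho$, and hence in that of $\alpha$. Likewise its rows lie in the range of $\beta$. Therefore
\begin{equation}\label{eq:marginals}
N^\circ=Z,\qquad \sum_iN_i(\tilde B_i^\circ)^T=\alpha,\qquad\sum_i(\tilde B_i^\circ)^TN_i=\beta .
\end{equation}
From $\sigma\preceq\beta$ we get $\sigma\beta^{-1}\sigma\preceq\sigma$. Using (b) and (c) again,
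\[
\sum_iZ_i\beta^{-1}Z_i^T=\frac1{m^2}\sum_iC_i\sigma\beta^{-1}\sigma C_i^T\preceq\frac1{m^2}\sum_iC_i\sigma C_i^T\preceq\frac\alpha m .
\]
Conjugating by $\alpha^{-1/2}$, and arguing in the same way on the other side, gives
\begin{equation}\label{eq:flat}
\|N\|_{\row}^2\le\frac1m\qquad\text{and}\qquad\|N\|_{\col}^2\le\frac1m .
\end{equation}

Let $P$ and $Q$ be the orthogonal projections onto $\alpha^{1/2}\cY$ and $\beta^{1/2}\cX$. Their ranks $a,b$ satisfy $a+b\le m$. The map $\Pi(X)=PX+XQ-PXQ$ is an orthogonal projection on $\R^{n\times n}$ that fixes every $F_i^\circ$. Hence $\ip ZF=\ip N{F^\circ}=\ip{\Pi N}{F^\circ}$, and so
\begin{equation}\label{eq:three}
s=\ip ZE+\ip ZF=\ip ZE-\ip{\Pi N}{E^\circ}+\ip{\Pi N}{\tilde B^\circ}.
\end{equation}
We bound the three terms on the right.

For the first, (b), (c) and Cauchy--Schwarz give
\[
\ip ZE=\ip{\omega(D)}{E}\le\ip{\omega(D)}{D}^{1/2}\ip{\omega(E)}{E}^{1/2}\le s\sqrt{v_2}.
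\]

For the second, \eqref{eq:blocks} and \eqref{eq:flat} give $\|\Pi N\|_F^2\le\|PN\|_F^2+\|NQ\|_F^2\le(a+b)/m\le1$. Thus $|\ip{\Pi N}{E^\circ}|\le s\sqrt{v_1}$.

For the third, \eqref{eq:marginals} gives
\[
\ip{\Pi N}{\tilde B^\circ}=\tr(P\alpha)+\tr(Q\beta)-\ip{PNQ}{P\tilde B^\circ Q}.
\]
By (d), the two traces sum to at most $1.02m$. By \eqref{eq:blocks} and \eqref{eq:flat}, $\|PNQ\|_F^2\le\min(a,b)/m\le1/2$. Splitting $\tilde B=D+R+C$ and using (a), (d), \eqref{eq:ideal} and \eqref{eq:blocks},
\[
\|P\tilde B^\circ Q\|_F\le1.02\big(\sqrt{2ab}+\sqrt{2ma}+\sqrt{2mb}\big)\le1.02\Big(\frac1{\sqrt2}+2\Big)m .
\]
The third term is therefore at most $1.02\,(1+\frac12+\sqrt2)\,m\le3m$.

Substituting into \eqref{eq:three} yields $s\le s(\sqrt{v_1}+\sqrt{v_2})+3m$. Since $s>6m$, we get $\sqrt{v_1}+\sqrt{v_2}\ge1/2$, and so $v_1+v_2\ge1/8$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
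The upper bound is Lemma~\ref{lem:upper} with $k=m$. For the lower bound, we may assume that $m\le n$, since otherwise $H_{8m}=0$. Apply Lemma~\ref{lem:scaling}. We show that either $H_{8m}(\Phi)<3/2$ or $\opt_m(\Phi)\ge1/32$.

Suppose that $s\le6m$. Let $P$ project onto the right singular vectors of $U$ with singular value below $0.98$, and let $Q$ project onto the corresponding left singular vectors of $V$. By (e), both have rank at most $8m$. We have
\[
(I-P)B(I-Q)=\big[(I-P)U^{-1}\big](D+R+C)\big[V^{-1}(I-Q)\big],
\]
and both bracketed matrices have norm at most $1/0.98$. By (a) and \eqref{eq:ideal}, this is a plan of size $8m$ and cost at most $\sqrt2/0.98^2<3/2$.

Suppose that $s>6m$. The tuple $\tilde B$ defines the map $\tilde\Phi(A)=\Phi(U^TAV^T)$. Lemmas~\ref{lem:gauss} and~\ref{lem:variance} give $\opt_m(\tilde\Phi)\ge\frac18\sqrt{1/16}=1/32$. A query to $U^TAV^T$ costs one query to $A$, and $\|U^TAV^T\|_F\le\|A\|_F$. Hence $\opt_m(\Phi)\ge\opt_m(\tilde\Phi)\ge1/32$.

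Both $H_{8m}$ and $\opt_m$ scale linearly with $\Phi$. If $H_{8m}(\Phi)>0$, rescale so that it equals $3/2$. The first alternative is then impossible, so $\opt_m(\Phi)\ge1/32=H_{8m}(\Phi)/48$.
\end{proof}

Applying the same dichotomy to $\Phi/(32\epsilon)$ and counting the moves in Lemma~\ref{lem:scaling} gives the following. We count exact convex minimizations and eigendecompositions, and do not analyze bit complexity.

\begin{corollary}\label{cor:construct}
Given $\Phi$, $m$ and $\epsilon>0$, one can find either a plan of size $8m$ and cost below $48\epsilon$, or a Gaussian input distribution certifying that $\opt_m(\Phi)\ge\epsilon$. This takes $O(n^4\log^2(2+\|B\|_{\op}/\epsilon))$ iterations. Each iteration solves the convex program in \eqref{eq:potential} and computes $O(1)$ eigendecompositions.
\end{corollary}

\section{Explicit Rates and General Failure Probabilities}\label{sec:general}

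Theorems~\ref{thm:main} and~\ref{thm:highprob} extend to rectangular matrices by padding with zeros. They also hold, with other constants, when $A$ is promised to be symmetric. In that case we may take each $B_i$ to be symmetric. An algorithm for symmetric inputs then handles a general $A$ by running on $(A+A^T)/2$, with twice as many queries.

For many maps, $H_m$ can be evaluated by hand.

\begin{corollary}[Balanced Maps]\label{cor:balanced}
Let $B_1,\dots,B_q$ be orthonormal, with $\sum_iB_iB_i^T=\sum_iB_i^TB_i=\frac qnI$. For $1\le m\le n/32$,
\[
\opt_m(\Phi)=\Theta\Big(\min\Big\{1,\sqrt{\frac q{nm}}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
For the upper bound, use the plan $D=B$, which needs no queries, or the plan $R=B$, which needs $m$. For the lower bound, take any plan of size $k=8m\le n/4$ and cost $H$. By \eqref{eq:blocks},
\[
\ip{(I-P)B(I-Q)}{B}=\|(I-P)B(I-Q)\|_F^2\ge q-2kq/n\ge q/2 .
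\]
On the other hand, $\ip{D_i}{B_i}\le H$ for each $i$, and $\|R\|_F,\|C\|_F\le H\sqrt{nk}$. The same inner product is therefore at most $H(q+2\sqrt{nkq})$. So $H\ge\frac16\min\{1,\sqrt{q/(nk)}\}$, and Theorem~\ref{thm:main} applies.
\end{proof}

The corollary covers the diagonal, the normalized trace and partial traces, the nearest circulant matrix, every regular sparsity pattern, and the coefficients of any set of real Pauli strings.

\subsection{High Probability Bounds}

The lower bound in Theorem~\ref{thm:highprob} needs only a one-dimensional argument in addition to Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:highprob}, lower bound]
Theorem~\ref{thm:main} gives $\opt_{m,\delta}\ge\opt_m\ge H_{8m}/48$, so it suffices to treat the second term. Let $k=8m+1$. Choose a unit vector $w$ with $\sigma_k(B_w)=W:=W_{8m}(\Phi)$, and assume $W>0$. Let $U_k,V_k$ hold the top $k$ left and right singular vectors of $B_w$. Take $A=U_kGV_k^T/k$, with $G$ a $k\times k$ standard Gaussian matrix.

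After $m$ queries, every matrix in $T(\cX,\cY)$ has rank at most $m$. By \eqref{eq:postvar} and the Eckart--Young theorem, $w^T\Phi(A)$ is conditionally Gaussian with variance at least $(k-m)W^2/k^2\ge W^2/(12m)$. Gaussian concentration and $t\le m$ give $\Pr[\|A\|_F>2]\le e^{-k^2/2}\le\delta/2$. So if an algorithm has error $\epsilon$, then a standard normal variable $\gamma$ satisfies
\[
\Pr\big[|\gamma|>2\epsilon\sqrt{12m}/W\big]\le\tfrac32\delta=3e^{-t}\le\tfrac12 .
\]
This forces $2\epsilon\sqrt{12m}/W\ge c'\sqrt t$ for an absolute constant $c'>0$.
\end{proof}

The upper bound is proved in Appendix~\ref{app:upper}. Together with the bounds on $H_m$ in the proof of Corollary~\ref{cor:balanced}, it gives the following rates for $c\,t\log(2t)\le m\le n/32$. All entries are up to absolute constants. The partial trace has $n=ab$ and coefficient matrices $e_je_k^T\otimes I_b$ for $j,k\le a$.
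\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|c|c}
\Phi & W_m(\Phi) & \opt_{m,\delta}(\Phi)\\\hline
\text{trace} & 1 & \sqrt{t/m}\\
\text{diagonal} & 1/\sqrt m & 1/\sqrt m\\
\text{partial trace} & \sqrt{\frac b{b+m}} & \min\big\{\sqrt b,\sqrt{\frac am}\big\}+\sqrt{\frac tm\cdot\frac b{b+m}}
\end{array}
\]
For the diagonal, $\|A\|_F$ can be replaced by $\|\bar A\|_F$. First run Hutchinson's estimator with $\lceil t\rceil$ queries and subtract its output from the diagonal of $A$. By the theorem of \cite{DM23} quoted in the introduction, the remainder has Frobenius norm $O(\|\bar A\|_F)$ with probability $1-\delta$. Now apply Theorem~\ref{thm:highprob} to the remainder.

\appendix

\section{High Probability Analysis}\label{app:upper}

We prove the upper bound in Theorem~\ref{thm:highprob}. Throughout, $t=\log(2/\delta)\ge\log6$ and $m\ge t\log(2t)$. These imply
\begin{equation}\label{eq:range}
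t\le m\qquad\text{and}\qquad t\log(2m)=t\log(2t)+t\log(m/t)\le2m .
\end{equation}
We assume that $n\ge8m$, since otherwise $A$ can be read in full.

\subsection{Initial Dimension Reduction}

The theorem reduces to the case of few outputs, which is the following lemma.

\begin{lemma}\label{lem:few}
Suppose that $\Phi$ has $q\le c_0t$ outputs. Then $O(m)$ queries give error $O(\sqrt{t/m})\,W_m(\Phi)\|A\|_F$ with probability at least $1-3e^{-2t}$. The implied constants depend only on $c_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:highprob}, upper bound]
Let $H=H_m(\Phi)\|A\|_F$ and $\ell=\lfloor c_0t\rfloor$, where $c_0$ is a large constant. Take a least-cost plan of size $m$. Compute independent copies $y^1,\dots,y^\ell$ of its estimator, each averaging $\lceil m/t\rceil$ random vectors. The copies share the products $PA$ and $AQ$, so this takes $O(m)$ queries. Let $\mu$ be their mean and let $\xi_j=y^j-\mu$. By Lemma~\ref{lem:upper},
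\[
\|\mu-\Phi(A)\|_2\le H\qquad\text{and}\qquad \E\|\xi_j\|_2^2\le8tH^2 .
\]

We claim that, with probability at least $1-e^{-2t}$, the convex hull of the $y^j$ comes within $72H$ of $\mu$. The argument follows the analysis of the nearest point iteration \cite{Gil66}. Let $x_j$ be the shortest vector in the convex hull of $\xi_1,\dots,\xi_j$. Call an index $j\ge2$ \emph{good} if
\[
x_{j-1}^T\xi_j\le0\qquad\text{and}\qquad\|\xi_j\|_2^2\le648\cdot8tH^2=72^2tH^2 .
\]

Given the past, $X=x_{j-1}^T\xi_j$ is a centered quadratic polynomial in Rademacher variables. Bonami's lemma \cite[Chapter~9]{OD14} gives $\E X^4\le81(\E X^2)^2$. By H\"older's inequality and Cauchy--Schwarz,
\[
\tfrac19(\E X^2)^{1/2}\le\E|X|=2\,\E X_-\le2\big(\E X^2\cdot\Pr[X\le0]\big)^{1/2}.
\]
So $\Pr[X\le0]\ge1/324$, which also holds if $X\equiv0$. By Markov's inequality, $j$ is good with conditional probability at least $1/648$. For $c_0$ large, a Chernoff bound gives at least $t$ good indices with probability at least $1-e^{-2t}$.

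If $j$ is good, then for $\lambda\in[0,1]$,
\[
\|(1-\lambda)x_{j-1}+\lambda\xi_j\|_2^2\le(1-\lambda)^2\|x_{j-1}\|_2^2+\lambda^2\|\xi_j\|_2^2 .
\]
Minimizing over $\lambda$ gives $\|x_j\|_2^{-2}\ge\|x_{j-1}\|_2^{-2}+\|\xi_j\|_2^{-2}$, with the convention $1/0=\infty$. The norms $\|x_j\|_2$ never increase, so $t$ good indices imply $\|x_\ell\|_2\le72H$. This proves the claim.

Let $\mathcal S$ be the span of the differences $y^j-y^1$. On the event of the claim, the projections of $y^1$ and $\Phi(A)$ onto $\mathcal S^\perp$ differ by at most $73H$. The coordinates of $\Phi$ in an orthonormal basis of $\mathcal S$ form a linear map with at most $c_0t$ outputs, whose parameter $W_m$ is at most $W_m(\Phi)$. Estimate them by Lemma~\ref{lem:few} with fresh randomness, and add the two components. The total failure probability is at most $4e^{-2t}=\delta^2\le\delta$.
\end{proof}

\subsection{Simultaneous Deflation}

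For a single direction $w$, we could remove the top $m$ singular vectors of $B_w$. For Lemma~\ref{lem:few}, one deflation must work for all $w$ at once. When $W_m=0$, this is possible by an argument of Flanders \cite{Fla62}: remove the row and column spaces of a matrix $B_w$ of maximum rank. We prove a quantitative version in which a log-determinant replaces the rank.

For $z=a+\mathrm{i}b\in\mathbb C^q$, let $\cY_z$ be the span of the top $m$ left singular vectors of $B_a$ and of $B_b$. Let $\cX_z$ be the span of the corresponding right singular vectors. Both are real subspaces of dimension at most $2m$. Let $L_z$ and $J_z$ be the orthogonal projections onto $\cX_z^\perp$ and $(A^T\cY_z)^\perp$, and set
\[
v(z)=\max_{w\in\R^q,\ \|w\|_2=1}\|L_zB_w^TAJ_z\|_F .
\]
Fix a $\frac1{30\sqrt m}$-net $\mathcal N$ of the unit ball of $\mathbb C^q$, contained in that ball, with $|\mathcal N|\le(61\sqrt m)^{2q}$.

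\begin{lemma}\label{lem:flanders}
If $\|A\|_F\le1$ and $\|A\|_2^2\le c_1/m$, then some $z\in\mathcal N$ has $v(z)\le4e^2(1+2c_1)\,W_m(\Phi)$.
\end{lemma}

\begin{proof}
Since $\mathcal N$ is finite, it suffices to prove the bound with any $W>W_m(\Phi)$ in place of $W_m(\Phi)$. For $z\in\mathbb C^q$, put
\[
M_z=\frac{\sqrt m}{W}B_z^TA\qquad\text{and}\qquad F(z)=\log\det(I+M_z^*M_z).
\]
The matrix $B_z=B_a+\mathrm{i}B_b$ is within spectral distance $\sqrt2W\|z\|_2$ of a matrix of rank at most $2m$. So $\sum_{j>2m}\sigma_j(M_z)^2\le2m\|z\|_2^2$, and
\[
\frac{d}{dr}F(rz)\Big|_{r=1}=2\sum_j\frac{\sigma_j(M_z)^2}{1+\sigma_j(M_z)^2}\le4m+4m\|z\|_2^2 .
\]
Let $\lambda=4m$. Outside the unit ball, $F(z)-\lambda\|z\|_2^2$ strictly decreases along rays. It therefore has a global maximizer $z_0$ with $\|z_0\|_2\le1$.

Let $p(z)$ be the vector of all minors of $M_z$, including the empty minor $1$. It is a polynomial in $z$, and $\|p(z)\|_2^2=e^{F(z)}$ by the Cauchy--Binet formula. The function
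\[
f(u)=e^{-\lambda z_0^*u}\,\frac{p(z_0+u)}{\|p(z_0)\|_2}
\]
is holomorphic on $\mathbb C^q$ and has $\|f(0)\|_2=1$. The maximality of $z_0$ says that $\|f(u)\|_2^2\le e^{\lambda\|u\|_2^2}$ for all $u$.

Let $\|u\|_2\le\lambda^{-1/2}$, and let $w\in\mathbb C^q$ be a unit vector. Cauchy's estimate on a circle of radius $\lambda^{-1/2}$ bounds the directional derivative by $\|\partial_wf(u)\|_2\le e^2\sqrt\lambda$. Choose $z\in\mathcal N$ so that $u=z-z_0$ has norm at most $\frac1{30\sqrt m}=\frac1{15\sqrt\lambda}$. Then $\|f(u)\|_2\ge1-e^2/15\ge1/2$. The functions $F(z_0+\cdot)$ and $\log\|f\|_2^2$ differ by a real affine function, so
\[
\partial_\zeta\partial_{\bar\zeta}F(z+\zeta w)\big|_{\zeta=0}
=\frac{\|\partial_wf(u)\|_2^2}{\|f(u)\|_2^2}-\frac{|f(u)^*\partial_wf(u)|^2}{\|f(u)\|_2^4}\le4e^4\lambda=16e^4m .
\]
We can also compute the left side from the determinant. With $X=I+M_z^*M_z$, it equals
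\[
\tr(X^{-1}M_w^*M_w)-\tr(X^{-1}M_w^*M_zX^{-1}M_z^*M_w).
\]
Since $I-M_zX^{-1}M_z^*=(I+M_zM_z^*)^{-1}$, we conclude that
\begin{equation}\label{eq:levi}
\big\|(I+M_zM_z^*)^{-1/2}M_w(I+M_z^*M_z)^{-1/2}\big\|_F\le4e^2\sqrt m .
\end{equation}

It remains to pass to projections. By the definition of $\cX_z$, we have $\|L_zB_z^T\|_2\le\sqrt2W$. The columns of $AJ_z$ are orthogonal to $\cY_z$, so $\|B_z^TAJ_z\|_2\le\sqrt2W\|A\|_2$. Hence $\|L_zM_z\|_2^2$ and $\|M_zJ_z\|_2^2$ are both at most $2c_1$. It follows that $L_z(I+M_zM_z^*)^{1/2}$ and $(I+M_z^*M_z)^{1/2}J_z$ have spectral norm at most $\sqrt{1+2c_1}$. With \eqref{eq:levi}, this gives
\[
\|L_zM_wJ_z\|_F\le4e^2(1+2c_1)\sqrt m .
\]
Multiplying by $W/\sqrt m$ proves the lemma.
\end{proof}

\subsection{Completing the Proof}

We use two standard facts. The first is \cite[Corollary~10.9]{HMT11}, with target rank and oversampling both equal to $4m$. The second is the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver18}, applied to a block diagonal matrix.

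\begin{fact}\label{fact:range}
Let $\Omega\in\R^{n\times8m}$ be standard Gaussian, and let $\Pi$ be the orthogonal projection onto the range of $A\Omega$. With probability at least $1-6e^{-4m}$, we have $\|(I-\Pi)A\|_2^2\le c_1\|A\|_F^2/m$.
\end{fact}

\begin{fact}\label{fact:hw}
Let $g^1,\dots,g^k$ be independent standard Gaussian vectors. For every matrix $M$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\frac1k\sum_{j=1}^k(g^j)^TMg^j-\tr M\Big|\le c\,\|M\|_F\Big(\sqrt{\frac uk}+\frac uk\Big).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
The algorithm has three steps. Each makes $O(m)$ queries and fails with probability at most $e^{-2t}$. No step depends on the scale of $A$, so we take $\|A\|_F=1$ in the analysis.

\medskip
\noindent\emph{Step 1: reduce the spectral norm.} As in Hutch++ \cite{MMMW21}, compute $\Pi$ from Fact~\ref{fact:range}, and then compute $\Pi A$ with $8m$ queries to $A^T$. This gives $\Phi(\Pi A)$ exactly. A query to $(I-\Pi)A$ costs one query to $A$. So we may replace $A$ by $(I-\Pi)A$, which satisfies the hypotheses of Lemma~\ref{lem:flanders}.

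\medskip
\noindent\emph{Step 2: select a deflation.} Let $k=c'm$ for a large integer $c'$. Compute $AG$ for a standard Gaussian matrix $G$ with $k+2m$ columns. This one sketch will evaluate every candidate $z\in\mathcal N$.

Let the columns of $Y_z$ be a basis of $\cY_z$. Let $O_z$ have $k$ orthonormal columns in the kernel of $Y_z^TAG$, chosen as a function of that matrix. Without further queries, compute
\[
\hat v(z)=\max_{\|w\|_2=1}\frac1{\sqrt k}\|L_zB_w^TAGO_z\|_F .
\]
The columns of $GO_z$ are orthogonal to $A^T\cY_z$, so $GO_z=J_zGO_z$. Moreover, $O_z$ depends only on $(I-J_z)G$, which is independent of $J_zG$. Hence $GO_z$ is distributed as $J_zG'$, where $G'$ is a standard Gaussian matrix with $k$ columns.

Fix $z$ and $w$, and let $X_w=L_zB_w^TAJ_z$. Apply Fact~\ref{fact:hw} to $X_w^TX_w$, whose Frobenius norm is at most its trace. Except with probability $2e^{-\Omega(k)}$, the quantity $\|X_wG'\|_F^2/k$ is within a factor $1\pm\frac14$ of $\|X_w\|_F^2$.

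Both quantities are quadratic forms in $w$, and both are unchanged by adding to $w$ a vector in the kernel of $w\mapsto X_w$. Modulo this kernel, take a $\frac14$-net of size at most $9^q$ for the unit sphere of the norm $\|X_w\|_F$. Agreement on the net gives a factor $1\pm\frac12$ for all $w$. By \eqref{eq:range}, $9^q|\mathcal N|=e^{O(m)}$. So for $c'$ large, with probability at least $1-e^{-2t}$,
\[
\tfrac12v(z)^2\le\hat v(z)^2\le\tfrac32v(z)^2\qquad\text{for all }z\in\mathcal N .
\]
Select a $z$ minimizing $\hat v$. By Lemma~\ref{lem:flanders}, $v(z)=O(W_m(\Phi))$.

\medskip
\noindent\emph{Step 3: estimate.} Compute $A^TY_z$, which determines $J_z$. Let $J$ be the orthogonal projection onto the intersection of the ranges of $L_z$ and $J_z$. Then $I-J$ has rank at most $4m$, and
\[
\Phi(A)_i=\tr\big(B_i^TA(I-J)\big)+\tr\big(JB_i^TAJ\big).
\]
Compute the first term exactly with at most $4m$ queries. Estimate the second, for all $i$ at once, by
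\[
\frac1m\sum_{j=1}^m(B_iJg^j)^TAJg^j ,
\]
where the $g^j$ are fresh standard Gaussian vectors. Let $\xi\in\R^q$ be the resulting error.

For a unit vector $w$, the number $w^T\xi$ is the trace estimation error for $JB_w^TAJ$. This matrix has Frobenius norm at most $v(z)$. Apply Fact~\ref{fact:hw} with $u=2q+2t+1=O(t)$, and take a union bound over a $\frac12$-net of the unit sphere of size at most $5^q$. Since $t\le m$, with probability at least $1-e^{-2t}$,
\[
\|\xi\|_2\le2c\,v(z)\Big(\sqrt{\frac um}+\frac um\Big)=O\Big(\sqrt{\frac tm}\Big)\,W_m(\Phi).\qedhere
\]
\end{proof}

\end{document}
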